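\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\by}{\mathbf y}
\newcommand{\be}{\boldsymbol\epsilon}

\begin{document}
\title{Data-driven smoothing for average causal effects\\ at the optimal second-order rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among efficient estimators of an average causal effect, the amount of smoothing determines how far the mean squared error exceeds the efficiency bound. We determine how small this excess can be made when the smoothness $s$ of the regression functions and the smoothness $\alpha$ of the propensity score are both unknown. With $d$ covariates and $s+\alpha>d/2$, a data-driven combination of imputation estimators does as well, up to a constant, as the best estimator that knows $(s,\alpha)$, provided that $|s-\alpha|\ge d/2$. If $|s-\alpha|<d/2$, it loses an explicit power of $\log n$, and we prove that this loss is unavoidable. For one covariate and twice differentiable regression functions the excess is $O(n^{-7/4})$ without any smoothness of the propensity score or the covariate density. The corresponding term in the expansion of H\"aggstr\"om and de Luna for local linear imputation has order $n^{-8/5}$.
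\end{abstract}

\section{Introduction}
A common way to estimate an average causal effect is to fit one regression function per treatment group and to average the difference between the fits. The smoothing that suits the fitted curves is generally too strong for their average (Cheng, 1994). H\"aggstr\"om and de Luna (2013) studied this problem for local linear fits with one covariate and twice differentiable regression functions. Their approximation to the mean squared error (MSE) consists of the efficiency bound $V/n$ and of bandwidth-dependent terms, led by multiples of $n^{-2}h^{-1}$ and $h^4$. It gives a bandwidth of order $n^{-2/5}$ and a second-order term of order $n^{-8/5}$. The remainder is, however, only shown to be $o_p(n^{-1})$. Their data-driven selector, based on double smoothing, is assessed by simulation.

Bandwidth or series-length selectors based on MSE approximations were also proposed by Imbens, Newey and Ridder (2005), Fr\"olich (2005) and Ichimura and Linton (2005). Newey and Robins (2018) obtained fast remainder rates for cross-fitted series estimators, with a series length whose best choice depends on the smoothness. Hirshberg, Maleki and Zubizarreta (2019) proved efficiency of minimax linear weights without smoothness of the propensity score. Han and Ding (2026) give a recent account of the efficiency of series imputation. For unknown smoothness, Liu et al. (2021) found the adaptive first-order rate in the range where $\sqrt n$-consistency is impossible. The closest second-order results that we know are those of Golubev and H\"ardle (2000, 2002) on minimax and adaptive estimation of the slope in a partially linear model. Their second-order term is governed by a single smoothness index.

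The main contribution of this paper is a data-driven rule whose excess MSE has the best order possible under unknown smoothness, logarithmic factors included. The result holds in every dimension and throughout the range $s+\alpha>d/2$. For $s+\alpha<d/2$ there is no uniformly $\sqrt n$-consistent estimator (Robins et al., 2009). It is not enough here to show that a data-driven estimator is close to a well-tuned one. A difference of size $e$ may change the MSE by $e/\sqrt n$, whereas only $e^2$ can be afforded. The rule is therefore built to be nearly uncorrelated with the leading noise term.

Section 2 gives the model and the imputation estimators. Section 3 states the lower bounds and then the rule that attains them. Section 4 concludes, and all proofs are in the Appendix.

\section{Model and estimation}
\subsection{Potential outcomes and assumptions}
We observe $n$ independent copies of $(x,z,y)$, where $x\in[0,1]^d$ is a covariate vector, $z\in\{0,1\}$ is the treatment and $y=y(z)$ is the outcome. Write $o=(x,z)$, $p(x)=\Pr(z=1\mid x)$, $\beta(o)=E(y\mid o)$ and $\epsilon=y-\beta(o)$. For a function $g$ of $o$, let $\delta g(x)=g(x,1)-g(x,0)$. Under unconfoundedness, $E\{y(1)-y(0)\mid x\}=\delta\beta(x)$. As in the MSE criterion of H\"aggstr\"om and de Luna (2013), errors are measured from
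\[
\tau_n=\frac1n\sum_{i=1}^n\delta\beta(x_i).
\]

For $s>0$, the H\"older norm $\|\cdot\|_{(s)}$ is the maximum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order. Let $\|\cdot\|_{(0)}$ be the supremum norm. Fix $0<\kappa\le1/4$ and $L\ge1$. For $s>0$ and $\alpha\ge0$, let $\cP(s,\alpha)$ be the set of laws satisfying the following conditions.
\begin{itemize}
\item[(A1)] $x$ has a density $f$ with $\kappa\le f\le1/\kappa$, and $\kappa\le p\le1-\kappa$.
\item[(A2)] $Var(\epsilon\mid o)=\sigma^2$ for some constant $\sigma\ge\kappa$, and $E(e^{t\epsilon}\mid o)\le e^{t^2/(2\kappa^2)}$ for all real $t$.
\item[(A3)] $\|\beta(\cdot,j)\|_{(s)}\le L$ for $j=0,1$, and $\|p-1/2\|_{(\alpha)}\le L$.
\end{itemize}
The density need not be continuous. If $\alpha=0$, neither need the propensity score.

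\subsection{Imputation estimators}
Fix integers $m\ge0$ and $J\ge3$. At level $k$, divide $[0,1]^d$ into $K_k=2^{kd}$ cubes of side $h_k=2^{-k}$. We use all levels $k=k_0,\dots,k_1$ with
\[
n^{1/J}\le K_k\le n^{1-1/J}.
\]
Let $\cV_k$ consist of the functions $g$ for which $g(\cdot,0)$ and $g(\cdot,1)$ are polynomials of degree at most $m$ on each cube.

For $I\subset\{1,\dots,n\}$, let $P_I$ denote averaging over $I$, and let $P_n$ denote averaging over the whole sample. Let $\hat\beta_{k,I}$ be the least squares fit in $\cV_k$ based on $I$. Define $\hat w_{k,I}\in\cV_k$ by
\begin{equation}\label{balance}
P_I(\hat w_{k,I}g)=P_I\delta g\quad\text{for all }g\in\cV_k.
\end{equation}
If the fit is not unique, or if $\sup|\hat w_{k,I}|>n$, set both functions to zero. By the normal equations, the imputation estimator is
\[
\hat\tau_{k,I}=P_I\delta\hat\beta_{k,I}=P_I(\hat w_{k,I}y).
\]
This weighting form is well known; see Han and Ding (2026).

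To remove the bias due to inverting random Gram matrices, we use a split-sample jackknife of the kind studied by Dhaene and Jochmans (2015). For each $l=1,\dots,J$, divide the sample into $l$ blocks whose sizes differ by at most one. Give a block $I$ of the $l$th partition the coefficient $\pi_I=\varpi_l|I|/n$, where $\varpi_1,\dots,\varpi_J$ solve
\begin{equation}\label{jack}
\sum_I\pi_I=1,\qquad \sum_I\pi_I(n/|I|)^j=0,\quad j=1,\dots,J-1.
\end{equation}
The matrix of this system tends to the Vandermonde matrix $(l^j)$, so the solution exists and is bounded for large $n$. Note that $\sum_I\pi_IP_I=P_n$. The estimator at level $k$ is
\[
\hat\tau_k=\sum_I\pi_I\hat\tau_{k,I}=W_k^T\by,
\]
where $\by=(y_1,\dots,y_n)^T$ and $W_k$ depends only on the design $(o_1,\dots,o_n)$.

\section{Selection of smoothing parameters}
\subsection{Mean squared errors}
Let $w(o)=z/p(x)-(1-z)/\{1-p(x)\}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the law of $o$. The efficiency bound for $\tau_n$ is $V/n$, where
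\[
V=\sigma^2\|w\|^2=\sigma^2E\Big\{\frac1{p(x)}+\frac1{1-p(x)}\Big\}.
\]
This is the constant $V_1(0)+V_1(1)$ of H\"aggstr\"om and de Luna (2013). We average their conditional MSE over the design and judge an estimator $\tilde\tau$ by its largest excess,
\[
\cR_n(\tilde\tau;s,\alpha)=\sup_{\cP(s,\alpha)}\big\{E(\tilde\tau-\tau_n)^2-V/n\big\}.
\]

Let $\Pi_k$ be the $L^2$ projection on $\cV_k$, and put
\[
w_k=\Pi_kw,\qquad \rho_k=\beta-\Pi_k\beta,\qquad e_k=\sqrt{K_k}/n.
\]
The following expansion for a fixed level serves as a benchmark. The product form of its bias is known from Imbens et al. (2005) and Newey and Robins (2018).

\begin{proposition}\label{fixed}
Let $s,\alpha\le m+1$. Uniformly over $\cP(s,\alpha)$ and $k_0\le k\le k_1$,
\[
E(\hat\tau_k-\tau_n)^2=\frac Vn-\frac{\sigma^2\|w-w_k\|^2}{n}+\langle w-w_k,\rho_k\rangle^2+O\Big(e_k^2+\frac{h_k^{2s}}n\Big),
\]
where $\|\rho_k\|=O(h_k^s)$ and $\|w-w_k\|=O(h_k^\alpha)$.
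\end{proposition}

\subsection{Asymptotics}
For $s+\alpha>d/2$, define $\nu=\nu(s,\alpha)\in(0,1)$ and $r_n=r_n(s,\alpha)$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\hline
Regime & Condition & $\nu$ & $r_n$\\
\hline
I & $\alpha\le s-d/2$ & $d/(2s)$ & $n^{\nu-2}$\\
II & $|s-\alpha|<d/2$ & $2d/(2s+2\alpha+d)$ & $n^{\nu-2}(\log n)^{1-\nu/2}$\\
III & $\alpha\ge s+d/2$ & $d/(2s+d)$ & $n^{\nu-2}$\\
\hline
\end{tabular}
\end{center}
If $s$, $\alpha$ and $L$ are known, Proposition \ref{fixed} gives an excess $O(n^{\nu-2})$ when $K_k$ is a large multiple of $n^\nu$. In regime I the reason is that the negative term then outweighs the squared bias. The first theorem limits what can be done with and without this knowledge.

\begin{theorem}\label{lower}
Let $s+\alpha>d/2$ and $\nu=\nu(s,\alpha)$, and let $\tilde\tau$ be any sequence of estimators.
\begin{itemize}
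\item[(a)] There is $c>0$, not depending on $\tilde\tau$, such that $\cR_n(\tilde\tau;s,\alpha)\ge cn^{\nu-2}$ for large $n$.
\item[(b)] In regime II, obtain $(s',\alpha')$ by increasing the larger of $s$ and $\alpha$ by any positive amount, increasing $s$ if they are equal. Suppose that $\cR_n(\tilde\tau;s',\alpha')\le n^{\nu-2-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Then $\cR_n(\tilde\tau;s,\alpha)\ge c\,r_n(s,\alpha)$ for some $c>0$ and all large $n$.
\end{itemize}
\end{theorem}

In (b) we have $\nu(s',\alpha')<\nu(s,\alpha)$. Its hypothesis therefore holds for every estimator that is within a factor $n^{o(1)}$ of optimal at $(s',\alpha')$.

\subsection{A data-driven rule}
The rule decides how much of each increment
\[
D_k=\hat\tau_k-\hat\tau_{k-1}=U_k^T\by,\qquad U_k=W_k-W_{k-1},
\]
to keep. Let $M$ be a constant and let $|\cdot|$ be the Euclidean norm. Put
\[
u_k=\max(|U_k|,Me_k),\qquad \gamma_k=(Me_k/u_k)^2.
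\]
Sampling noise in the design contributes $O(e_k)$ to $|U_k|$. Thus $\gamma_k=1$ unless the weights have clear structure at level $k$.

Next we estimate the joint signal-to-noise ratio of $w$ and $\beta$ at that level. Let $I_1,I_2$ be the blocks of the partition with $l=2$, and let $\langle g,g'\rangle_0=\sum_{j=0}^1\int g(x,j)g'(x,j)\,dx$. Define
\begin{align*}
\hat q_k=\frac n{K_k}\Big\{&\langle\hat w_{k,I_1}-\hat w_{k-1,I_1},\,\hat w_{k,I_2}-\hat w_{k-1,I_2}\rangle_0\\
&+\langle\hat\beta_{k,I_1}-\hat\beta_{k-1,I_1},\,\hat\beta_{k,I_2}-\hat\beta_{k-1,I_2}\rangle_0\Big\}.
\end{align*}
Fix an odd $C^2$ function $\psi$ with $0\le\psi'\le1$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. With $\zeta=n^{-1/(4J)}$, set
\[
T(v)=M\Big\{2-\log\psi\big(\sqrt{v^2+\zeta^2}\big)\Big\}^{1/2},\qquad t_k=u_kT(\hat q_k).
\]
The proposed estimator is
\begin{equation}\label{rule}
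\hat\tau^{ad}=\hat\tau_{k_0}+\sum_{k=k_0+1}^{k_1}(D_k-Z_k),\qquad Z_k=\gamma_kt_k\psi(D_k/t_k).
\end{equation}

An increment below its threshold is multiplied by $1-\gamma_k$, and a large one is moved by at most $2\gamma_kt_k$. Comparing estimators across levels is the idea of Lepski (1990), and shrinkage with a bounded displacement goes back to Efron and Morris (1972). Thresholds equal to the root of a logarithmic risk ratio occur in Bickel (1983) and Brown and Low (1996). Here that ratio is estimated. The factor $T(\hat q_k)$ is of order $\sqrt{\log n}$ where neither function shows any signal, and it falls to a constant as signal appears.

\begin{theorem}\label{upper}
There is $M_0$, depending only on $d,m,J,\kappa$, such that the following holds for every $M\ge M_0$. For all $L\ge1$ and all $(s,\alpha)$ with $s+\alpha>d/2$, $\max(s,\alpha)\le m+1$ and $1/J<\nu(s,\alpha)<1-1/J$,
\[
\cR_n(\hat\tau^{ad};s,\alpha)=O\{r_n(s,\alpha)\}.
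\]
\end{theorem}

The rule does not use $s$, $\alpha$, $L$ or $\sigma$. One choice of $m$ and $J$ covers any compact subset of $\{s>0,\ \alpha\ge0,\ s+\alpha>d/2\}$. Together, the theorems show that unknown smoothness costs only a constant when $|s-\alpha|\ge d/2$, and costs a factor of exact order $(\log n)^{1-\nu/2}$ otherwise.

For comparison with the local linear term $n^{-8/5}$, take $d=1$ and $s=2$. The excess of $\hat\tau^{ad}$ is then of order $n^{-7/4}$ for $0\le\alpha\le3/2$, of order $n^{-16/9}(\log n)^{8/9}$ for $\alpha=2$, and of order $n^{-9/5}$ for $\alpha\ge5/2$.

\section{Conclusion}
We have found the optimal order of the excess MSE for average causal effects when the smoothing must be chosen from the data, and a rule that attains it. The results concern rates. We have not identified sharp constants or studied the choice of $M$ in finite samples. The proofs use the constant error variance assumed by H\"aggstr\"om and de Luna (2013), and in addition sub-Gaussian errors. The rule is $\sqrt n$-consistent for the population effect $E(\tau_n)$, but its second-order optimality is proved only for the target $\tau_n$.

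\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}

\subsection{Estimators at a fixed level}
The positive constants $C_0,c_0$ depend only on $d,m,J,\kappa$. The constants $C,c$ may also depend on $s,\alpha,L,M,\psi$. All of them may change from line to line. Bounds are uniform over the class and the levels, $n$ is large, and $Pg=Eg(o)$.

``With high probability'' means outside an event of probability $O(n^{-20})$. Whenever we discard such an event, the integrand is a product of two variables with $L^4$ norms $O(n^{3/2})$. This follows from (A2), $|W_{ki}|\le C_0$ and $|Z_k|\le|D_k|$. The resulting error is $O(n^{-7})$. We also use
\begin{equation}\label{zeta}
K_k^{-1/2}\le\zeta^2,\qquad (K_k/n)^{1/2}\le\zeta^2,
\end{equation}
and the fact that $e_k$ increases geometrically.

A cell $Q$ at level $k$ is the product of a cube and a treatment value. Let $v_Q$ be a vector of functions forming an orthonormal basis of the members of $\cV_k$ supported on $Q$. By (A1), scaling and equivalence of norms on polynomials, $|v_Q|\le C_0\sqrt{K_k}$. Hence $\Pi_k$ is bounded in supremum norm, and Taylor's theorem gives
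\begin{equation}\label{approx}
\sup|w_k|\le C_0,\qquad \sup|\rho_k|\le C_0Lh_k^s,\qquad \sup|w-w_k|\le Ch_k^\alpha .
\end{equation}
Also $P\delta g=\langle w,g\rangle$ and $\|\delta g\|\le C_0\|g\|$, and the norm $\|\cdot\|_0$ is equivalent to $\|\cdot\|$. Put $U_{k_0}=W_{k_0}$ and
\[
A_k=\|w_k-w_{k-1}\|,\quad B_k=\|\rho_k-\rho_{k-1}\|,\quad \omega_k=\big(w_k(o_i)/n\big)_{i\le n},\quad F_k=W_k-\omega_k .
\]

\begin{lemma}\label{design}
There is an event $\cE$ of high probability, determined by the design, with the following properties. Write $E'X=E(X1_\cE)$.
\begin{itemize}
\item[(a)] On $\cE$, $\sum_iW_{ki}g(o_i)=P_n\delta g$ for $g\in\cV_k$, $\max_i|W_{ki}|\le C_0/n$ and $|F_k|\le C_0e_k$.
\item[(b)] On $\cE$, $|U_k^TU_l|\le C_0e_ke_l$ for $k\ne l$, and $\big||U_k|-A_k/\sqrt n\big|\le C_0e_k$ for $k>k_0$.
\item[(c)] $\big|E'|W_k|^2-\|w_k\|^2/n\big|\le C_0e_k^2$, and $E'|U_k|^2\le A_k^2/n+C_0e_k^2$ for $k>k_0$.
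\end{itemize}
\end{lemma}

\begin{proof}
Write $K=K_k$, and let $(\xi_Q)_Q$ be one of the families
\begin{equation}\label{families}
\delta v_Q-w_kv_Q,\qquad K^{-1/2}v_Qv_Q^T,\qquad v_Q\rho_k/(Lh_k^s),\qquad v_Q(w_l-w_k)\quad(l>k).
\end{equation}
All but the second have mean zero. Each $\xi_Q$ is bounded by $C_0\sqrt K$ and vanishes outside one cube. With high probability, for all blocks, levels and families,
\begin{equation}\label{conc}
\max_Q|(P_I-P)\xi_Q|\le C_0\sqrt{\frac{\log n}n},\qquad \sum_Q|(P_I-P)\xi_Q|^2\le \frac{C_0K}n.
\end{equation}
The first bound is Bernstein's inequality. For the second we use the inequality of Bousquet (2002) in the following form. If $X=\sup_g|(P_I-P)g|$ over a separable class with $Pg^2\le v$ and $|g|\le b$, then $X\le2EX+C_0(\sqrt{vt/|I|}+bt/|I|)$ with probability at least $1-e^{-t}$. Apply it to the functions $\sum_Qa_Q^T\xi_Q$ with $\sum_Q|a_Q|^2\le1$. Here $EX\le C_0\sqrt{K/n}$, $v\le C_0$ and $b\le C_0\sqrt K$, and $t=21\log n$ gives \eqref{conc}. Bernstein's inequality also gives, with high probability,
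\begin{equation}\label{empnorm}
\big|\{P_n(w_k-w_{k-1})^2\}^{1/2}-A_k\big|\le C_0\sqrt{\log n/n}.
\end{equation}
Let $\cE$ be the event on which all of \eqref{conc} and \eqref{empnorm} hold.

On $\cE$, the matrices $\hat\Sigma_Q=P_I(v_Qv_Q^T)$ differ from the identity by at most $C_0\sqrt{K\log n/n}=o(1)$. Solving \eqref{balance} gives
\begin{equation}\label{what}
\hat w_{k,I}-w_k=\sum_Qv_Q^T\hat\Sigma_Q^{-1}P_I(\delta v_Q-w_kv_Q).
\end{equation}
Thus $\sup|\hat w_{k,I}-w_k|=o(1)$ and $P_I(\hat w_{k,I}-w_k)^2\le C_0K/n$. No truncation occurs, and (a) follows.

Let $l>k$. By \eqref{what}, \eqref{conc} and the Cauchy--Schwarz inequality,
\[
|(\omega_l-\omega_k)^TF_k|=\frac1n\Big|\sum_I\pi_IP_I\{(w_l-w_k)(\hat w_{k,I}-w_k)\}\Big|\le C_0e_k^2 .
\]
By (a), $(W_l-W_k)^T\omega_k=0$. Hence
\[
|(W_l-W_k)^TW_k|=|(F_l-F_k)^TF_k+(\omega_l-\omega_k)^TF_k|\le C_0e_le_k.
\]
Taking differences in $l$ and $k$ gives the first part of (b). The second follows from \eqref{empnorm} and (a).

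Finally, on $\cE$ we have $|W_k|^2=|F_k|^2+n^{-1}P_n(2\delta w_k-w_k^2)$, and $P(2\delta w_k-w_k^2)=\|w_k\|^2$. This gives the first part of (c). The second follows from $|U_k|^2=|W_k|^2-|W_{k-1}|^2-2U_k^TW_{k-1}$.
\end{proof}

Let $b_k=\sum_iW_{ki}\beta(o_i)-\tau_n$ be the conditional bias, and put $\theta_k=b_k-b_{k-1}$. Then $D_k=\theta_k+U_k^T\be$, where $\be$ is the vector of errors. Let $\chi_k=w_k\rho_k-\delta\rho_k$, so that $P\chi_k=-\langle w-w_k,\rho_k\rangle$.

\begin{lemma}\label{bias}
There is a function $R_k$ of the design such that $b_k=P_n\chi_k+R_k$ on $\cE$, and
\[
|ER_k|\le Ch_k^s/n,\qquad Var(R_k)\le Ch_k^{2s}e_k^2.
\]
Changing one unit changes $P_n\chi_k+R_k$ by at most $Ch_k^s/n$.
\end{lemma}

\begin{proof}
By \eqref{balance}, on $\cE$,
\[
b_k=P_n\chi_k+\sum_I\pi_IP_I\{(\hat w_{k,I}-w_k)\rho_k\}.
\]
Stack the first three families of \eqref{families} into $\xi_Q$, and let $\Delta_{Q,I}=\sqrt K(P_I-P)\xi_Q$. Let $\Phi$ be a smooth compactly supported function that equals $(a,H,b)\mapsto b^T(\mathrm{Id}+H)^{-1}a$ near zero. By \eqref{what}, the last sum equals, on $\cE$,
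\[
R_k:=\frac{Lh_k^s}K\sum_Q\sum_I\pi_I\Phi(\Delta_{Q,I}).
\]

Changing one unit affects at most four cells and changes each $\Delta_{Q,I}$ by $O(K/n)$. Since $|\nabla\Phi(\Delta)|\le C\min(1,|\Delta|)$, the last assertion of the lemma follows. Given the old and the new value of the unit, $\Delta_{Q,I}$ has second moment $O(K/n)$. The expected squared change of $R_k$ is therefore $O(h_k^{2s}K/n^3)$, and the Efron--Stein inequality gives the variance bound.

For the mean, expand $\Phi$ to order $2J-1$. There is no constant or linear term. By Rosenthal's inequality the remainder has expectation $O\{(K/n)^J\}$. By the moment--cumulant formula, a mixed moment of $\Delta_{Q,I}$ is a sum over set partitions without singletons. A part of size $j$ contributes $|I|^{1-j}$ times a cumulant of $\sqrt K\xi_Q$, and this cumulant is $O(K^{j-1})$ and does not depend on $I$. Therefore
\[
E\Phi(\Delta_{Q,I})=\sum_{j=1}^{J-1}\mu_{Q,j}(K/|I|)^j+O\{(K/n)^J\},
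\]
with $\mu_{Q,j}$ independent of $I$. The sum over $j$ is removed by \eqref{jack}, and $(K/n)^J\le1/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fixed}]
The conditional MSE is $\sigma^2|W_k|^2+b_k^2$. By Lemma \ref{bias} and \eqref{approx}, $E'b_k^2=(P\chi_k)^2+O(h_k^{2s}/n+n^{-7})$. Now use Lemma \ref{design}(c) and $\|w_k\|^2=\|w\|^2-\|w-w_k\|^2$.
\end{proof}

Write $\|X\|_*=(E'X^2)^{1/2}$. We have $P(\chi_k-\chi_{k-1})=\langle w_k-w_{k-1},\rho_{k-1}-\rho_k\rangle$ and $\|\chi_k-\chi_{k-1}\|\le C(A_k+B_k)$. Lemma \ref{bias} therefore also gives
\begin{align}
\|b_k\|_*&\le Ch_k^s\big(\|w-w_k\|+n^{-1/2}\big),\label{bk}\\
\|\theta_k\|_*&\le A_kB_k+C(A_k+B_k)/\sqrt n+Ce_k.\label{thetak}
\end{align}
The last lemma compares $\hat q_k$ with
\[
q_k=\frac{\|w_k-w_{k-1}\|_0^2+\|\rho_k-\rho_{k-1}\|_0^2}{ne_k^2}.
\]
Put $\bar q_k=\min(1,q_k+\zeta)$.

\begin{lemma}\label{qhat}
With high probability, for all $k>k_0$,
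\[
M^2\{1+\log(1/\bar q_k)\}\le T(\hat q_k)^2\le M^2\{3+\log(1/\bar q_k)\},
\]
and $T(\hat q_k)=T(2)$ if $q_k\ge4$.
\end{lemma}

\begin{proof}
On $\cE$, both $\hat w_{k,I}-w_k$ and $\hat\beta_{k,I}-\Pi_k\beta$ have the form $\sum_Qv_Q^T\hat\Sigma_Q^{-1}P_I\xi_Q$, with the centred variables $\xi_Q=\delta v_Q-w_kv_Q$ and $\xi_Q=v_Q(\rho_k+\epsilon)$ respectively. For fixed coefficients with $\sum_Q|a_Q|^2\le1$, the $j$th absolute moment of $\sum_Qa_Q^T\xi_Q$ is at most $Cj!(C\sqrt K)^{j-2}$ for $j\ge2$. By Bernstein's inequality its average is $O(\sqrt{\log n/n})$, except with probability $n^{-22}$. In particular this holds for every coordinate of every $P_I\xi_Q$. Replacing $\hat\Sigma_Q$ by the identity then changes the function by $O(K\log n/n)$ in norm.

Consider either of the two inner products in $\hat q_k$. It equals $\langle g_0+N_1,g_0+N_2\rangle_0$, where $g_0$ is the population increment and $N_1,N_2$ are independent. By the preceding bounds and \eqref{zeta}, for $a=1,2$ and each fixed $g$, with high probability,
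\[
\|N_a\|_0\le C\sqrt{K\log n/n},\qquad |\langle g,N_a\rangle_0|\le C\|g\|_0\,\zeta^2\log n\,\sqrt{K/n}.
\]
Use this with $g=g_0$, and with $a=1$ and $g=N_2$ conditionally on $N_2$. It gives
\[
|\hat q_k-q_k|\le C(1+\sqrt{q_k})\zeta^2\log^2n\le(q_k+\zeta)/4.
\]
Hence $(\hat q_k^2+\zeta^2)^{1/2}$ lies between $(q_k+\zeta)/2$ and $2(q_k+\zeta)$. The lemma follows since $\min(v,1)\le\psi(v)\le\min(v,2)$ for $v\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
We remove the first-order term by the identity behind the van Trees inequality (Gill and Levit, 1995). The remainder is treated with priors of the type used by Robins et al. (2009) and with the constrained risk argument of Brown and Low (1996) and Efromovich and Low (1996).

\paragraph{The prior.}
Take a partition into $K=h^{-d}$ dyadic cubes $Q$. Let $\varphi\not\equiv0$ be smooth and supported in $(0,1)^d$, with $0\le\varphi\le1$, and let $\varphi_Q$ be its rescaling to $Q$. With independent uniform signs $\upsilon_Q$, put $\phi=\sum_Q\upsilon_Q\varphi_Q$. Let $x$ be uniform, let $\epsilon$ be standard normal, and set
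\[
p=(1+a\phi)/2,\qquad \beta(x,z)=b\phi(x)+t(z-1/2).
\]
Here $t$ is independent of the signs and has density $\mu(t)=L^{-1}\cos^2\{\pi t/(2L)\}$ on $[-L,L]$. Then $\tau_n=t$. There is $c_1\in(0,1/2]$ such that these laws lie in $\cP(s,\alpha)$ whenever $0\le a\le c_1h^\alpha$ and $0\le b\le c_1h^s$. They satisfy $V\le4+Ca^2$. Write $E_{a,b}$ for expectation over prior and data. Let $\cR$ be the largest excess of $\tilde\tau$ over any class containing these laws. We may assume it finite.

\paragraph{Removing the first-order term.}
Put $\bar z_i=2z_i-1$ and
\[
G=\frac{2b}n\sum_i\bar z_i\phi(x_i),\qquad \hat G=\frac2n\sum_i\bar z_iy_i-\tilde\tau,\qquad \xi=\frac2n\sum_i\bar z_i\epsilon_i+\frac{4\mu'(t)}{n\mu(t)}.
\]
The variable $n\xi/4$ is the derivative in $t$ of the joint log density. Integration by parts gives $E_{a,b}\{(\tilde\tau-t)\xi\}=4/n$. Also $E_{a,b}\xi^2=4/n+O(n^{-2})$, since $\mu$ has finite Fisher information. Hence
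\[
E_{a,b}(\tilde\tau-t-\xi)^2=E_{a,b}(\tilde\tau-t)^2-4/n+O(n^{-2}).
\]
Since $G-\hat G=\tilde\tau-t-\xi+4\mu'(t)/\{n\mu(t)\}$, we obtain
\begin{equation}\label{red}
E_{a,b}(\hat G-G)^2\le2\cR+C(a^2/n+n^{-2}).
\end{equation}
Given the signs, $G$ has mean $\Delta=2ab\int\varphi^2$ and variance at most $4b^2/n$. Thus
\begin{equation}\label{red2}
E_{a,b}(\hat G-\Delta)^2\le4\cR+\varrho,\qquad \varrho=C\{(a^2+b^2)/n+n^{-2}\}.
\end{equation}

\paragraph{Comparing two priors.}
In all applications below, $K\le n^{1-c}$ and $n\max(a,b)^2\le K$. Let $\mathcal X$ be the event that every cube contains at most $2n/K$ points and has $\sum_i\varphi_Q(x_i)^2\ge cn/K$. For small $c$ its probability tends to one, by Bernstein's inequality. Call $(a,0)$ the null prior if $b\le a$, and $(0,b)$ otherwise. We claim that, given $t$ and covariates in $\mathcal X$, the likelihood ratio of $(a,b)$ to the null has second moment under the null at most
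\[
\Lambda=\exp(Cn^2a^2b^2/K).
\]

The cubes are conditionally independent. Consider one with $N$ points, and take the law with $a=b=0$ as reference. Let $X_\pm$ and $Y_\pm$ be the likelihood ratios, under $\upsilon_Q=\pm1$, of the treatments and of the variables $y_i-t(z_i-1/2)$. Write $X_\pm=X_e\pm X_o$ and $Y_\pm=Y_e\pm Y_o$. The priors $(a,b)$, $(a,0)$ and $(0,b)$ give the densities $X_eY_e+X_oY_o$, $X_e$ and $Y_e$. Under the reference law the $X$'s are independent of the $Y$'s, and $EX_o=EY_o=0$. With $\varphi_i=\varphi_Q(x_i)$,
\[
EX_+X_\pm=\prod_i(1\pm a^2\varphi_i^2),\qquad EY_+Y_\pm=\exp\Big(\pm b^2\sum_i\varphi_i^2\Big).
\]
So $EX_e^2\le\cosh(Na^2)$ and $EX_o^2\le\sinh(Na^2)$, and likewise for $Y$ with $b$. Moreover,
\[
E(X_o^2/X_e)\le E\big(\sqrt{X_+}-\sqrt{X_-}\big)^2=2-2\prod_i(1-a^2\varphi_i^2)^{1/2}\le2Na^2,
\]
and in the same way $E(Y_o^2/Y_e)\le2-2e^{-Nb^2/2}\le Nb^2$. If $b\le a$, it follows that
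\[
E\frac{(X_eY_e+X_oY_o)^2}{X_e}\le\cosh(Nb^2)+2Na^2\sinh(Nb^2)\le1+CN^2a^2b^2.
\]
The case $a<b$ is symmetric. Multiplying over the cubes proves the claim.

Suppose that $\hat G$ has second moment below $\Delta^2/(16\Lambda)$ under the null. By Markov's and the Cauchy--Schwarz inequalities, $\mathcal X\cap\{|\hat G|>\Delta/2\}$ then has probability at most $1/2$ under $(a,b)$. Hence $E_{a,b}(\hat G-\Delta)^2\ge\Delta^2/16$. Let $\cR^0$ and $\cR^1$ be the largest excesses over classes containing the null laws and the $(a,b)$ laws. Applying \eqref{red2} to both priors shows that
\begin{equation}\label{dich}
4\cR^0+\varrho\ge\Delta^2/(16\Lambda)\qquad\text{or}\qquad4\cR^1+\varrho\ge\Delta^2/16 .
\end{equation}

\paragraph{Regime I.}
For a constant $H\ge1$, let $b^2=H/n$, let $h$ be the smallest dyadic side with $c_1h^s\ge b$, and let $a^2=K/(Hn)$. Then $K\asymp n^\nu$, and $b\le a$ for large $n$. Since $2\alpha+d\le2s$, we have $a^2h^{-2\alpha}\le h^{-2s}/(Hn)\le c_1^2$. Both priors are thus supported in $\cP(s,\alpha)$. Now $\Delta^2=cK/n^2$, $\Lambda\le C$ and $\varrho\le CK/(Hn^2)$, with constants independent of $H$. For large $H$, \eqref{dich} proves (a).

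\paragraph{Regime II.}
Let $a=c_1h^\alpha$ and $b=c_1h^s$, where $h$ is the largest dyadic side with $n^2h^{2s+2\alpha+d}\le\ell$, and $1\le\ell\le\log n$. Then $\Delta^2\asymp(\sqrt\ell/n)^{2-\nu}$ and $\Lambda\le e^{C\ell}$. Because $|s-\alpha|<d/2$, both $n\max(a,b)^2/K$ and $\varrho/\Delta^2$ are $O(n^{-c})$. Taking $\ell=1$ in \eqref{dich} proves (a).

For (b), the null prior has $b=0$ if $s\ge\alpha$ and $a=0$ otherwise. It is therefore supported in $\cP(s',\alpha')$. Take $\ell=c'\log n$ with $c'$ small. The hypothesis of (b) then excludes the first alternative in \eqref{dich}, and the second gives the conclusion.

\paragraph{Regime III.}
Let $a=0$ and $b=c_1h^s$, where $h$ is the largest dyadic side with $nh^{2s+d}\le1$. Given the data and $t$, the signs are independent and their law does not depend on the treatments. Given only the covariates, the expected posterior variance of $\upsilon_Q$ is $E\cosh^{-2}(v+\sqrt v\,\epsilon)$, where $v=b^2\sum_i\varphi_Q(x_i)^2$. On $\mathcal X$ we have $v\le2$, so this is bounded away from zero. Bounding the risk by the expected posterior variance of $G$ gives
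\[
E_{0,b}(\hat G-G)^2\ge\frac{cb^2}{n^2}E\Big\{1_{\mathcal X}\sum_Q\sum_i\varphi_Q(x_i)^2\Big\}\ge\frac{cb^2}n\asymp n^{\nu-2}.
\]
Together with \eqref{red}, this proves (a). \qed

\subsection{Proof of Theorem \ref{upper}}
Put $\lambda_k=nh_k^{d/\nu}$. The definition of $\nu$ gives
\begin{equation}\label{expo}
\begin{aligned}
&h_k^{2s}/n\le e_k^2\lambda_k&&\text{in all regimes},\\
&h_k^{2\alpha}/n\le e_k^2\lambda_k,\quad h_k^{s+\alpha}\le e_k\lambda_k&&\text{in II and III},\\
&nh_k^{2\max(s,\alpha)}\le\lambda_k&&\text{in I and III}.
\end{aligned}
\end{equation}
Since $\nu<1$, both $e_k\lambda_k$ and $e_k\sqrt{\lambda_k}$ decrease geometrically. Let $k_*$ be the last level with $\lambda_k\ge\lambda_*$. The constant $\lambda_*\in(0,1)$ is taken small in Steps 2 and 4. It may depend on $s,\alpha,L$ and is used only in the proof. For large $n$, $k_0<k_*<k_1$, and $e_*=e_{k_*}$ satisfies $e_*^2\asymp n^{\nu-2}$. Define the non-random quantities
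\[
\Gamma=\max_{k>k_*}\min(e_k,A_k/\sqrt n),\qquad \bar e=e_*+\Gamma.
\]

Set $\eta_k=-Z_k$ for $k_0<k\le k_*$ and $\eta_k=\gamma_kD_k-Z_k$ for $k>k_*$. By \eqref{rule},
\[
\hat\tau^{ad}-\tau_n=S^T\be+b_*+\sum_k\eta_k,
\]
where
\[
S=W_{k_*}+\sum_{k>k_*}(1-\gamma_k)U_k,\qquad b_*=b_{k_1}-\sum_{k>k_*}\gamma_k\theta_k.
\]
Both $S$ and $b_*$ depend only on the design, so
\begin{equation}\label{decomp}
E'(\hat\tau^{ad}-\tau_n)^2=\sigma^2E'|S|^2+2\sum_kE'(\eta_kS^T\be)+\Big\|b_*+\sum_k\eta_k\Big\|_*^2 .
\end{equation}
We will use $\gamma_ku_k\le Me_k$ and $\gamma_ku_k^2=M^2e_k^2$ repeatedly. Every requirement on the size of $M$ below involves only $C_0$ and $c_0$.

\paragraph{Step 1: the variance.}
Let $\cK=\{k>k_*:|U_k|>Me_k\}$. Levels above $k_*$ enter $S$ only if they lie in $\cK$. On $\cE$, Lemma \ref{design}(b) shows that $k\in\cK$ implies $A_k/\sqrt n\ge e_k$, and hence $e_k\le\Gamma$. Thus $S$ is a combination, with coefficients in $[0,1]$, of vectors $U_l$ over levels satisfying $\sum_le_l\le C_0\bar e$. By Lemma \ref{design}, on $\cE$,
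\begin{equation}\label{Sfacts}
\max_i|S_i|\le\frac{C\log n}n,\qquad \gamma_k|S^TU_k|\le M^2e_k^2+C_0e_k\bar e .
\end{equation}

For $k\in\cK$ we have $(1-\gamma_k)^2|U_k|^2\le|U_k|^2-M^2e_k^2$. The inner products of $U_k$ with all lower levels total at most $C_0e_k^2$ in absolute value. For large $M$, therefore,
\[
|S|^2\le|W_{k_*}|^2+\sum_{k>k_*}X_k,\qquad X_k=(|U_k|^2-M^2e_k^2/2)_+ .
\]
If $A_k/\sqrt n\le Me_k/2$, then $X_k=0$ on $\cE$. Otherwise $|U_k|\ge Me_k/4$ on $\cE$, so $X_k\le|U_k|^2-M^2e_k^2/16$, and Lemma \ref{design}(c) gives $E'X_k\le A_k^2/n-e_k^2$. In both cases $E'X_k\le A_k^2/n-\min(e_k^2,A_k^2/n)$. Summing, and using the orthogonality of the increments $w_k-w_{k-1}$, we get
\begin{equation}\label{var}
E'|S|^2\le\frac{\|w\|^2-\|w-w_{k_1}\|^2}n-\Gamma^2+C_0e_*^2 .
\end{equation}
The two negative terms will pay for the fine levels.

\paragraph{Step 2: the bias.}
In regimes II and III, \eqref{approx} and \eqref{expo} give $A_k/\sqrt n\le Ce_k\sqrt{\lambda_k}<e_k$ for $k>k_*$, if $\lambda_*$ is small. On $\cE$ the set $\cK$ is then empty and $b_*=b_{k_*}$. By \eqref{bk} and \eqref{expo}, $\|b_*\|_*\le Ce_*$.

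In regime I, Lemma \ref{design}(a) gives, on $\cE$,
\begin{equation}\label{thetaI}
|\theta_k|=\Big|\sum_iU_{ki}\rho_{k-1}(o_i)\Big|\le C\sqrt{\lambda_k}\,|U_k| .
\end{equation}
Hence $\sum_{k>k_*}\gamma_k|\theta_k|\le C\sum_{k>k_*}e_k\sqrt{\lambda_k}\le Ce_*$. Also $nh_{k_1}^{2s}=\lambda_{k_1}\to0$, because $\nu<1-1/J$. Applying \eqref{bk} to $b_{k_1}$, we conclude that in every regime
\begin{equation}\label{bstar}
\|b_*\|_*^2\le Ce_*^2+o(1)\|w-w_{k_1}\|^2/n .
\end{equation}

\paragraph{Step 3: coarse levels.}
Let $k\le k_*$. We have the two bounds
\begin{equation}\label{two}
\|Z_k\|_*\le\|\gamma_kD_k\|_*\le\|\theta_k\|_*+Ce_k,\qquad |Z_k|\le2Me_kT(\hat q_k).
\end{equation}
In regime II, \eqref{bk} and \eqref{expo} give $\|\theta_k\|_*\le Ce_k\lambda_k$. Since $T\le C\sqrt{\log n}$, it follows that $\|Z_k\|_*\le Ce_k\min(\lambda_k,\sqrt{\log n})$. These bounds decrease geometrically on both sides of $K_k=(n/\sqrt{\log n})^\nu$, so their sum is $O(\sqrt{r_n})$.

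In regimes I and III we use $\max(A_k,B_k)\le Ce_k\sqrt{nq_k}$ and $\min(A_k,B_k)\le Ch_k^{\max(s,\alpha)}$. By \eqref{thetak}, \eqref{expo} and $\lambda_k\ge\lambda_*$,
\[
\|\theta_k\|_*\le Ce_k\big(1+\sqrt{q_k\lambda_k}\big).
\]
If $q_k\le1/\lambda_k$, the first bound in \eqref{two} is $O(e_k)$. If $q_k>1/\lambda_k$, then $\log(1/\bar q_k)\le C(1+k_*-k)$. Lemma \ref{qhat} and the second bound in \eqref{two} then give $\|Z_k\|_*\le Ce_k\sqrt{1+k_*-k}$. The sum over $k\le k_*$ is $O(e_*)$, with no logarithm. Thus in every regime
\begin{equation}\label{coarse}
\sum_{k\le k_*}\|\eta_k\|_*\le C\sqrt{r_n}.
\end{equation}

\paragraph{Step 4: fine levels.}
Let $k>k_*$. If $\lambda_*$ is small, then for all $v\ge0$,
\[
\Pr\{\cE,\ |\theta_k|>(1+v)u_k\}\le2e^{-v^2}.
\]
In regime I this follows from \eqref{thetaI}. In regimes II and III, Lemma \ref{bias} and \eqref{expo} show that $\theta_k$ agrees on $\cE$ with a variable whose mean is at most $Ce_k\sqrt{\lambda_k}$ in absolute value, and whose squared bounded differences sum to at most $Ce_k^2\lambda_k$. McDiarmid's inequality then gives the claim.

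Given the design, $U_k^T\be/u_k$ is sub-Gaussian with parameter $1/\kappa$. Hence $\Pr(\cE,\,|D_k|>vu_k)\le C_0e^{-c_0v^2}$. Integrate this tail and use the lower bound on $T(\hat q_k)$ in Lemma \ref{qhat}. For $M$ large enough that $c_0M^2\ge32J$, we find
\begin{equation}\label{tail}
E'\big[(1+D_k^2/u_k^2)1\{|D_k|>t_k\}\big]\le C_0e^{-c_0M^2}\bar q_k^{32J}+O(n^{-7}).
\end{equation}

By \eqref{approx} and \eqref{expo},
\begin{equation}\label{qbound}
q_k\le C_0A_k^2/(ne_k^2)+C\lambda_k .
\end{equation}
Since $\bar q_k\le1$ and $\zeta^{4J}=1/n$, it follows that
\[
e_k\bar q_k^{4J}\le C_0\min(e_k,\Gamma^2/e_k)+Ce_k\lambda_k+C_0e_k/n.
\]
Summing the geometric series gives
\begin{equation}\label{Omega}
\Omega:=\sum_{k>k_*}e_k\bar q_k^{4J}\le C_0\Gamma+Ce_* .
\end{equation}
As $|\eta_k|\le\gamma_k|D_k|1\{|D_k|>t_k\}$, \eqref{tail} yields
\begin{equation}\label{fine}
\sum_{k>k_*}\|\eta_k\|_*\le C_0Me^{-c_0M^2/2}\,\Omega+O(n^{-3}).
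\end{equation}

\paragraph{Step 5: covariance with the leading noise.}
We show that for every $k>k_0$,
\begin{equation}\label{stein}
\big|E'(Z_kS^T\be)-\sigma^2E'\{\gamma_kS^TU_k\psi'(D_k/t_k)\}\big|\le C\zeta(e_k^2+e_k\bar e).
\end{equation}
Fix a design in $\cE$ and take expectations conditionally on it. Taylor's formula gives the approximate Stein identity
\begin{equation}\label{stein1}
|E\{\epsilon_ig(\epsilon_i)\}-\sigma^2Eg'(\epsilon_i)|\le C\sup|g''| .
\end{equation}
Write $Z_k=\gamma_ku_k\Psi(D_k/u_k,\hat q_k)$, where $\Psi(a,v)=T(v)\psi\{a/T(v)\}$. We have $T\ge M$, $|T'|\le C/\zeta$ and $|T''|\le C/\zeta^2$, and $\psi'$ has compact support. Therefore
\[
|\Psi_{aa}|\le C,\qquad |\Psi_v|+|\Psi_{av}|\le C/\zeta,\qquad |\Psi_{vv}|\le C/\zeta^2 .
\]
If $q_k\ge4$, Lemma \ref{qhat} lets us replace $T(\hat q_k)$ in \eqref{stein} by the constant $T(2)$. The argument below then applies with all derivatives of $\hat q_k$ omitted. Suppose therefore that $q_k<4$.

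For $j=1,2$, let $H_j$ be the linear map $\by\mapsto\hat\beta_{k,I_j}-\hat\beta_{k-1,I_j}$. The part of $\hat q_k$ that depends on $\by$ is $(n/K_k)\langle H_1\by,H_2\by\rangle_0$. Each $H_j$ has norm $O(n^{-1/2})$ and rank $O(K_k)$. By \eqref{conc}, it maps the mean of $\by$ to a function of norm at most $B_k+C\sqrt{K_k/n}$. Hence $E\|H_j\by\|_0^2\le CK_k/n$. With \eqref{zeta} this gives
\[
E|\nabla\hat q_k|^2\le C\zeta^4,\qquad E|S^T\nabla\hat q_k|\le C\zeta^2\sqrt n\max_j\|H_jS\|_0 ,
\]
where the gradient is taken in $\be$.

To bound $H_jS$, write $U_l=(\omega_l-\omega_{l-1})+(F_l-F_{l-1})$, with terms of index $k_0-1$ read as zero. For $l<k$, $H_j$ annihilates the first part. For $l>k$, the function $w_l-w_{l-1}$ is orthogonal to $\cV_k$, and \eqref{conc} gives $\sqrt n\|H_j(\omega_l-\omega_{l-1})\|_0\le Ce_k$. Thus $\sqrt n\|H_jU_l\|_0\le Ce_l$ for all $l\ne k$. By the description of $S$ in Step 1, $\sqrt n\|H_jS\|_0\le C(u_k+\bar e)$. The chain rule now gives
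\[
E\big|S^T\nabla Z_k-\gamma_kS^TU_k\psi'(D_k/t_k)\big|\le C\zeta\gamma_ku_k(u_k+\bar e)\le C\zeta(e_k^2+e_k\bar e).
\]

Because $I_1$ and $I_2$ are disjoint, $\hat q_k$ is affine in each single $\epsilon_i$, as is $D_k$. So
\[
|\partial_i^2Z_k|\le C\gamma_ku_k\{U_{ki}^2/u_k^2+\zeta^{-2}(\partial_i\hat q_k)^2\},
\]
and the right side does not depend on $\epsilon_i$. Apply \eqref{stein1} given the other errors, multiply by $S_i$, and sum over $i$. By \eqref{Sfacts} and \eqref{zeta},
\[
|E(Z_kS^T\be)-\sigma^2E(S^T\nabla Z_k)|\le Ce_k\log n/n\le C\zeta e_k^2.
\]
This proves \eqref{stein}.

\paragraph{Step 6: summing the covariances.}
By \eqref{stein} and \eqref{Sfacts}, the levels $k\le k_*$ contribute at most $Ce_*\bar e$ to $\sum_k|E'(\eta_kS^T\be)|$.

Next consider $k>k_*$ with $e_k\le\zeta^{-1/4}\bar e$. By \eqref{stein},
\[
E'(\eta_kS^T\be)=\sigma^2E'\big[\gamma_kS^TU_k\{1-\psi'(D_k/t_k)\}\big]+O\{\zeta(e_k^2+e_k\bar e)\}.
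\]
The factor $1-\psi'(D_k/t_k)$ lies in $[0,1]$ and vanishes when $|D_k|\le t_k$. By \eqref{Sfacts} and \eqref{tail}, these levels contribute at most
\[
C_0M^2e^{-c_0M^2}(\Omega^2+\Omega\bar e)+C\zeta^{1/2}\bar e^2 .
\]

At the remaining levels $e_k>\zeta^{-1/4}\bar e$. There $A_k/\sqrt n\le\Gamma\le\zeta^{1/4}e_k$ and $\lambda_k\le C\zeta^{1/2}$, so $\bar q_k\le C\zeta^{1/2}$ by \eqref{qbound}. Then \eqref{tail} gives $\|\eta_k\|_*\le Ce_kn^{-2}$. By the Cauchy--Schwarz inequality these levels contribute $O(n^{-2})$.

Insert these bounds into \eqref{decomp}, together with \eqref{var}, \eqref{bstar}, \eqref{coarse}, \eqref{Omega} and \eqref{fine}. The result is
\begin{align*}
E(\hat\tau^{ad}-\tau_n)^2-\frac Vn\le{}&Cr_n+Ce_*\Gamma-\big\{\sigma^2-C_0M^2e^{-c_0M^2}-o(1)\big\}\Gamma^2\\
&-\{\sigma^2-o(1)\}\|w-w_{k_1}\|^2/n .
\end{align*}
Since $\sigma\ge\kappa$, we can choose $M_0$, depending only on $d,m,J,\kappa$, so that the first expression in braces is at least $\kappa^2/2$ for $M\ge M_0$ and large $n$. Then $Ce_*\Gamma-\kappa^2\Gamma^2/2\le Ce_*^2\le Cr_n$, and the last term is not positive. \qed

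\end{document}
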